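# The Cost of Democratic Efficiency: Which Voting Rule Needs the Smallest Promises?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the committee model of Lazrak and Zhang, promises contingent on the vote outcome produce the efficient decision whatever the quota. We ask which monotone voting rule achieves this with the smallest expected total promise when members are symmetric ex ante. If those who favor the efficient alternative have equal stakes, every rule costs at least as much as an explicit lottery over quota rules. With arbitrary bounded stakes, this holds up to a vanishing error per member. We then solve the problem for an odd committee with equal stakes, a minority of known size, and no prior bias toward the reform. Simple majority is optimal until the minority reaches about a quarter of the committee. Beyond that point an optimal quota is twice the size of the minority. Beyond a third, unanimity is optimal and simple majority is the most expensive quota. Among neutral rules, majority voting in an assembly of $2D+1$ members asymptotically maximizes the saving relative to full compensation as the margin $D$ grows. With equal stakes and independent, equally likely preferences, this gives a square-root law for the size of the assembly.

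**Keywords:** outcome-contingent promises, constitutional design, simple games, supermajority, size of legislatures

**JEL Codes:** D71, D72, C71

## 1 Introduction

Collective decisions are often paid for. A bill gathers amendments before it passes, and a reorganization plan gathers concessions to reluctant creditors. Such payments let intense preferences count, but they are costly to negotiate and to honor. Those who write a constitution therefore have reason to ask how much compensation their voting rule will call for.

Lazrak and Zhang (2023) make this question precise. In their model, committee members exchange promises contingent on the vote outcome, and no promise can be withdrawn without its recipient's consent. Every strong equilibrium yields the efficient decision. Appealing to transaction costs, they select the equilibria with the smallest total transfer, and they compute this total for each quota rule. We call it the *cost* of the rule. It can be large even when the efficient alternative already has the votes, because the losers must be kept from buying the decision back.

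In this paper, we let the committee choose its rule before preferences are known. It may choose any monotone rule, including weighted voting, bicameralism, an electoral college, vetoes, or delegation to a subcommittee. All of these lead to the same decision, so we rank them by expected cost.

Our first result compares an arbitrary rule with quota rules. Let members declare their support in random order, and let $K$ be the number of declarations after which the rule passes the reform. Suppose that members are symmetric ex ante and that those who favor the efficient alternative have equal stakes. Then the rule costs at least as much as the random quota $K$, so some quota rule is exactly optimal. For arbitrary bounded stakes in a committee of size $I$, the comparison holds up to $O(I^{2/3}\sqrt{\log I})$.

Our second set of results identifies the quota. Assume equal stakes, odd $I$, and a minority of known size $n$ that is equally likely to be on either side. Simple majority is free when $4n\le I+1$. Otherwise the quota $2n$ is optimal among all rules. When $3n\ge I+1$, unanimity is optimal as well, and simple majority is the worst quota. The advantage of unanimity extends to unequal bounded stakes in large, closely divided committees. There, every *neutral* rule, meaning one that treats the alternatives alike, costs asymptotically twice as much as unanimity.

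Finally, we impose neutrality and return to equal stakes. A referendum need not be optimal even then. When the margin $D$ is large, a majority vote in an assembly of $2D+1$ members saves asymptotically as much, relative to full compensation of the losers, as any neutral rule can. With independent, equally likely preferences, the best saving is of order $I^{1/4}$, and an assembly attains this order only if its size is of order $\sqrt I$.

**Related literature.** The paper draws on three lines of work.

First, it belongs to the study of transfers made before a collective decision (Groseclose and Snyder 1996; Jackson and Wilkie 2005). The model, the equilibrium concept and the cost of a quota rule are due to Lazrak and Zhang (2023). They observe that a lower quota enlarges the equilibrium set when the reform is known to be efficient. Kavner (2026) allows several alternatives, constructs strong equilibria under a consensus rule, and gives necessary conditions for deviations under other anonymous rules. Neither paper optimizes over the voting rule.

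Second, it concerns constitutional choice. Without transfers, majority rule is optimal in symmetric environments (Rae 1969; Taylor 1969). With frictionless transfers the rule does not affect the decision (Buchanan and Tullock 1962; Parisi 2003), although it may affect prior investments (Harstad 2005). The closest precedent for our objective is Aghion and Bolton (2003), who find that majority voting improves on unanimity by economizing on costly compensation. Here the losers can make counter-promises, and in close decisions the ranking is reversed. Auriol and Gary-Bobo (2012) derive a square-root law for legislatures from a different model, based on representation.

Third, we borrow tools from probability. The random order is that of Shapley and Shubik (1954), and the law of $K$ is, up to reversal, the signature of Samaniego (1985). The backward martingale of sample means is classical (see Serfling 1974). Lemma 3 adapts Bobkov's (1997) proof of Gaussian isoperimetry. One-sided versions of his induction appear in Bobkov and Götze (1999) and in Durcik, Ivanisvili and Roos (2024).

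Section 2 presents the model and Section 3 computes the cost of a rule. Section 4 reduces the design problem to quota rules, Section 5 finds the cheapest quota, and Section 6 treats neutral rules. Section 7 concludes. Proofs are in the appendix.

## 2 The model

A committee $\mathbb I=\{1,\dots,I\}$, with $I\ge3$, chooses between a reform $R$ and the status quo $S$. Member $i$ obtains $u_i$ from $R$ and $0$ from $S$, and $|u_i|$ is her *stake*. We write $x(C)=\sum_{i\in C}x_i$, $x^+=\max(x,0)$, and
$$U_R=\sum_i u_i^+,\qquad U_S=\sum_i(-u_i)^+,\qquad U=U_R-U_S .$$
We assume $U\neq0$. A positive number divided by zero is read as $+\infty$.

*Voting rules.* A rule is a family $\mathcal W$ of *winning* coalitions that is closed under supersets, contains $\mathbb I$, and excludes $\emptyset$. Other coalitions are *losing*. The reform passes when the set of its voters is winning. Under the quota rule $\kappa\in\{1,\dots,I\}$, a coalition wins if it has at least $\kappa$ members.

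The dual rule is $\mathcal W^*=\{C:\mathbb I\setminus C\notin\mathcal W\}$. The dual of quota $\kappa$ is quota $I-\kappa+1$. A rule is *neutral* if $\mathcal W^*=\mathcal W$.

*Promises.* Before the vote, each member $i$ promises each other member $j$ amounts $t_{ij}(R),t_{ij}(S)\ge0$, payable under the respective outcomes. Let $r_i$ and $s_i$ be her net receipts, so that $r(\mathbb I)=s(\mathbb I)=0$. Her payoff is $u_i+r_i$ under $R$ and $s_i$ under $S$. She votes according to the sign of
$$x_i=u_i+r_i-s_i,$$
and votes for the efficient alternative if $x_i=0$.

*Equilibria.* A change of promises *blocks* $t$ if it strictly benefits everyone who alters her own promises and everyone to whom a promise is reduced. A *strong equilibrium* is a profile that no change blocks.

*Cost.* For $U>0$, the cost $\mathcal T(\mathcal W,u)$ is the minimum of $\frac12\sum_i|r_i|$ over strong equilibria with no promises contingent on $S$. This is the total transfer in the strong minimal equilibria of Lazrak and Zhang. For $U<0$ we exchange the names of the alternatives, which gives
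$$\mathcal T(\mathcal W,u)=\mathcal T(\mathcal W^*,-u).\tag{1}$$

Let $\mathcal T_\kappa(u)$ be the cost of quota $\kappa$. Let $\overline{\mathcal T}(\mathcal W,u)$ be the average cost of $\mathcal W$ over the $I!$ rearrangements of $u$. Members are *symmetric ex ante* if the prior on $u$ is exchangeable. The expected cost of $\mathcal W$ is then $E\,\overline{\mathcal T}(\mathcal W,u)$.

## 3 Equilibrium characterization

The first proposition is preparatory. Part (i) extends the characterization of Lazrak and Zhang by their own argument, and part (iii) collects their case-by-case totals in one formula.

**Proposition 1. [The cost of a rule]** *Let $U>0$.*

*(i) A promise profile is a strong equilibrium if and only if $x(L)\le U$ for every losing $L$. The reform passes in every strong equilibrium.*

*(ii) Let $\mathcal F=\{w\in\mathbb R_+^I: w(L)\le U\text{ for every losing }L\}$. Then*
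$$\mathcal T(\mathcal W,u)=\min_{w\in\mathcal F}\sum_i(u_i^+-w_i)^+\ \le\ U_S,\tag{2}$$
*and the minimum is attained at some $w\le u^+$.*

*(iii) Let $v_1\ge\dots\ge v_I$ be the numbers $u_i^+$ in decreasing order. Then $\mathcal T_1(u)=0$, and for $1\le m<I$,*
$$\mathcal T_{m+1}(u)=\max_{m\le j\le I}\Big(v_1+\dots+v_j-\frac{jU}{m}\Big)^+.\tag{3}$$

In (2), $w_i$ is the part of her gain that supporter $i$ keeps. No losing coalition may keep more than the whole surplus $U$. If one did, the other members would have both the votes and a joint motive to defeat the reform.

If exactly $b$ members have positive utility and each has stake $\alpha$, then (3) becomes
$$\mathcal T_\kappa(u)=b\Big(\alpha-\frac{U}{\min(b,\kappa-1)}\Big)^+.\tag{4}$$

## 4 Reduction to quota rules

Order the committee uniformly at random. Let $K$ be the length of the shortest initial segment that wins under $\mathcal W$. The law of $K$ depends only on the rule, and $P(K\le k)$ is the fraction of $k$-member coalitions that win.

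**Proposition 2. [Comparison with a lottery over quotas]** *Fix a rule $\mathcal W$ and a profile $u$ with $U\ne0$.*

*(i) If all members who strictly prefer the efficient alternative have the same stake, then*
$$\overline{\mathcal T}(\mathcal W,u)\ \ge\ E\,\mathcal T_K(u).$$

*(ii) For arbitrary stakes,*
$$\overline{\mathcal T}(\mathcal W,u)\ \ge\ E\,\mathcal T_K(u)-3I^{2/3}\sqrt{\log I}\,\max_i|u_i|.$$

One lottery serves for all profiles, whichever alternative is efficient, so we may integrate over the prior. For every exchangeable prior on the profiles in (i), **some quota rule is cheapest among all voting rules**. Preferences may be correlated, the common stake may be random, and the stakes of the other side are unrestricted. For every exchangeable prior with stakes at most one, the best quota is within $3I^{-1/3}\sqrt{\log I}$ per member of the best rule.

This does not follow from symmetry alone. Among neutral rules, the one that treats all members alike can fail to be cheapest.

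**Example 1.** Let $u=(-1,-1,1,1,1)$. By (4), the quotas $1,\dots,5$ cost $0,0,\frac32,2,2$.

Now let three fixed members decide by majority. The cost is $2$, $1$ or $0$ according as one, two or three of them support the reform. These events have probabilities $\frac3{10},\frac6{10},\frac1{10}$, so $\overline{\mathcal T}=\frac65$. Delegation is cheaper than simple majority, which costs $\frac32$.

For this rule, $K$ equals $2,3,4$ with probabilities $\frac3{10},\frac4{10},\frac3{10}$. Hence $E\,\mathcal T_K=\frac65$, and part (i) holds with equality.

## 5 The cheapest quota

### 5.1 Equal stakes

In the *equal-stakes environment*, $I$ is odd and every $u_i$ is $1$ or $-1$. The minority is a uniformly random coalition of a given size $n<I/2$. An independent fair coin determines whether the majority favors $R$ or $S$. We write
$$M=I-n,\qquad D=M-n$$
for the size of the majority and its margin. Without promises, simple majority would always decide efficiently here.

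**Proposition 3. [Twice the minority]** *Consider the equal-stakes environment.*

*(i) If $4n\le I+1$, simple majority has zero cost.*

*(ii) If $4n>I+1$, the quota $2n$ minimizes expected cost among all voting rules. The minimum is*
$$\frac12\min\Big\{n,\ \frac{(I-n)(4n-I-1)}{2n-1}\Big\}.$$
*Simple majority is strictly more expensive than every other quota in $[I+1-2n,\,2n]$.*

*(iii) If $3n\ge I+1$, unanimity also minimizes expected cost, and simple majority is the unique most expensive quota rule.*

The minority can afford to buy fewer than $n$ additional votes. The quota $2n$ is thus the lowest at which a majority defends the status quo without paying anything. Under simple majority with a large minority, the winners must pay whichever side they are on. Raising the quota to $2n$ removes one of these two bills. It adds less than that to the other, because a positive bill is concave in the quota.

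**Example 2.** Let $I=101$ and $n=30$. Simple majority costs $12.78$ and unanimity costs $15$ in expectation. Requiring $60$ votes costs $639/59\approx10.83$, and no rule does better.

### 5.2 Close decisions with unequal stakes

**Proposition 4. [Neutrality doubles the cost]** *Let $I\to\infty$ along profiles $u\in[-1,1]^I$ with $0<U=o(I)$ and $\liminf U_S/I>0$. Suppose the realized profile is a uniform rearrangement of $u$ or of $-u$, each with probability $\frac12$. Then the minimum expected cost over all rules is $(\frac12+o(1))U_S$, and unanimity attains it asymptotically. Uniformly over neutral rules, the expected cost is $(1+o(1))U_S$.*

In a close decision, a neutral rule requires almost full compensation of the losers on either side. Unanimity requires it only when the reform is efficient.

## 6 The cheapest neutral rule

Neutrality may be mandatory, as in an election between two candidates. In the equal-stakes environment, full compensation of the minority costs $n$. Define the *saving* of a neutral rule by
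$$\sigma(\mathcal W)=n-E\,\mathcal T(\mathcal W,u).$$
For odd $k\le I$, the *assembly* $\mathcal A_k$ decides by simple majority among $k$ fixed members. All $I$ members may still make and receive promises. Thus $\mathcal A_1$ is a dictatorship and $\mathcal A_I$ is a referendum. By Proposition 3(i), the referendum is free when $2D+1\ge I$. Let $G$ denote a standard normal variable.

**Proposition 5. [An assembly of twice the margin]** *Consider the equal-stakes environment.*

*(i) Every neutral rule has $\sigma(\mathcal W)\le D^2/I+6\sqrt D$. If $2D+1\le I$, the referendum saves $D(D+1)/(I-1)$.*

*(ii) Along any sequence with $D\to\infty$ and $2D+1\le I$,*
$$\max_{\mathcal W\text{ neutral}}\sigma(\mathcal W)\ \sim\ \sigma(\mathcal A_{2D+1})\ \sim\ E\Big(\frac{D^2}{I}+\sqrt{\frac D2}\,G\Big)^+,$$
*where $\sim$ means that the ratio tends to one.*

Two forces determine the size. A larger assembly tends to give the efficient side more spare votes, each of which the losers would have to buy. But no losing coalition may keep more than $D$. In an assembly of $2m+1$ members with $m>D$, each spare vote is therefore worth only $D/m$. The size $2D+1$ is the largest at which spare votes keep their full value. When $D\to\infty$ and $D=o(I^{2/3})$, it saves more than the referendum by an unbounded factor.

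The margin need not be known for an assembly to help.

**Proposition 6. [A square-root law]** *Let the $u_i$ be independent and equal to $\pm1$ with probability $\frac12$ each. Let $I\to\infty$ through odd values, and let $\bar\sigma$ be the saving averaged over the margin. If $k\sim2\sqrt I$, then*
$$\bar\sigma(\mathcal A_k)\sim\frac{E\min(1,|G|)}{2\sqrt\pi}\,I^{1/4},\qquad\text{while}\qquad\max_{\mathcal W\text{ neutral}}\bar\sigma(\mathcal W)\le(1+o(1))\frac{E|G|^{1/2}}{2\sqrt\pi}\,I^{1/4}.$$
*For every odd $k\le I$, we have $\bar\sigma(\mathcal A_k)\le5\min\{\sqrt k,\sqrt{I/k}\}$.*

The two constants are about $0.178$ and $0.232$. In a large population, an assembly of about $2\sqrt I$ members thus secures more than three quarters of the best neutral saving. The referendum, like a dictatorship, saves only a bounded amount. These savings are small compared with $n$, as Proposition 4 requires.

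## 7 Conclusion

When promises make every rule efficient, rules still differ in the promises they call for. For members who are symmetric ex ante, quota rules are cheapest: exactly so with equal stakes on the efficient side, and up to a vanishing error per member with bounded stakes. Because losers can bid, a closely divided committee saves by favoring one alternative. If it cannot, and stakes are equal, it does better to delegate than to hold a referendum.

We leave three questions open. We do not know whether the error term in Proposition 2(ii) can be removed, whether $\mathcal A_{2D+1}$ is exactly optimal among neutral rules at each finite margin, or what the optimal constant in Proposition 6 is.

## 8 Appendix: Proofs

We use four standard facts.

- **(F1)** A sum of $m$ draws without replacement from numbers in $[0,1]$ has variance at most its mean, and at most $m/4$. It falls $t$ or more below its mean with probability at most $e^{-2t^2/m}$ (Hoeffding 1963).
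- **(F2)** Suppose each of the $I$ increments of a martingale lies, conditionally on the past, in an interval of length one. Then their sum is at least $t$ with probability at most $e^{-2t^2/I}$ (McDiarmid 1989).
- **(F3)** For a set function $f$, put $\Gamma f(B)=\sum_{i\in B}\big(f(B)-f(B\setminus i)\big)^2$. If $B$ is a uniformly random subset, then $\operatorname{Var}f(B)\le\frac12E\,\Gamma f(B)$. This is the Efron–Stein inequality.
- **(F4)** A standardized hypergeometric variable converges in law to $G$ when its variance tends to infinity.

**Proof of Proposition 1.** (i) Call $C$ a *veto coalition* if its complement is losing. Veto coalitions are nonempty and closed under supersets. Since $x(\mathbb I)=U$, the stated condition says that $x(C)\ge0$ for every veto coalition.

Suppose this holds. Then $\{i:x_i<0\}$ is not a veto coalition, so the reform passes. Consider a blocking change, with new net receipts $\tilde r,\tilde s$. Let $C\ne\emptyset$ be the set of members it is required to benefit. Outside $C$ we have $\tilde r_i\ge r_i$ and $\tilde s_i\ge s_i$.

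If the reform still passes, then $\tilde r_i>r_i$ on $C$, contradicting $\tilde r(\mathbb I)=r(\mathbb I)$. Otherwise the members who now vote against it form a veto coalition $C'$. We have $\tilde s_i>u_i+r_i$ on $C$, and $\tilde s_i>u_i+\tilde r_i\ge u_i+r_i$ on $C'\setminus C$. Hence
$$x(C\cup C')<(\tilde s-s)(C\cup C')\le0,$$
again a contradiction.

For the converse, note that any zero-sum vector on a coalition can be generated by additional promises within it. If the reform fails, add promises contingent on $R$ that make every $x_i$ equal to $U/I$. The reform then passes and everyone gains $U/I$. If the reform passes but $x(C)<0$ for a veto coalition $C$, add promises within $C$, contingent on $S$, that equalize $x_i$ on $C$. The reform then fails and every member of $C$ gains. In both cases the profile is blocked.

(ii) Replacing $w$ by $\min(w,u^+)$ preserves feasibility and the objective. So the minimum in (2) is attained at some $w\le u^+$. Call its value $T$. The feasible vector $(U/U_R)u^+$ shows that $T\le U_S$.

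Let each member with $u_i>0$ pay $u_i-w_i$, and divide the proceeds among those with $u_i<0$ in proportion to their stakes. Since $T\le U_S$, this gives $x\le w$. By (i) it is a strong equilibrium, and its total transfer is $T$.

Conversely, take a strong equilibrium with $x=u+r$, and put $w=\min(u^+,x^+)$. Subsets of a losing coalition $L$ are losing, so $w(L)\le x(L\cap\{x>0\})\le U$. Also $u_i^+-w_i\le(-r_i)^+$. Thus $T\le\sum_i(-r_i)^+=\frac12\sum_i|r_i|$.

(iii) For $\kappa=1$ only the empty coalition loses, so the cost is zero. For $\kappa=m+1$, label members so that $u^+=v$. Averaging the constraints over the $m$-subsets of $\{1,\dots,j\}$ gives $w_1+\dots+w_j\le jU/m$. This proves "$\ge$" in (3).

If $v_1+\dots+v_m\le U$, then $w=v$ is feasible and costs zero. Otherwise there are two cases.

- If $v_m\ge U/m$, take $w_i=\min(v_i,U/m)$. Its cost is the term $j=\#\{i:v_i\ge U/m\}$ in (3).
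- If $v_m<U/m$, choose $c>v_m$ with $\sum_{i\le m}\min(v_i,c)=U$, and take $w_i=\min(v_i,c)$. Its cost is the term $j=m$. ∎

The proof of Proposition 2 rests on the following lemma. The vector $w$ may depend on the coalition, as equilibrium promises do.

**Lemma 1.** *Let $U>0$ and $\alpha\ge0$. Let $C$ be a uniformly random coalition of size $b\ge1$, and let $w\in\mathcal F$ be random, with any joint law. Then*
$$E\sum_{i\in C}(\alpha-w_i)^+\ \ge\ b\,E\Big(\alpha-\frac{U}{\min(b,K-1)}\Big)^+.$$

*Proof.* Condition on $(C,w)$ and put $y_i=(\alpha-w_i)^+$. Remove members of $C$ one at a time, uniformly at random. This gives $C=C_b\supset\dots\supset C_0=\emptyset$. As $k$ decreases from $b$ to $1$, the averages $y(C_k)/k$ form a martingale.

Let $\tau$ be the size of the first losing coalition reached. Then $\max(\tau,1)$ is a stopping time for this process. If $\tau\ge1$, then $w(C_\tau)\le U$, so the stopped average is at least $(\alpha-U/\tau)^+$. If $\tau=0$, this bound is zero and holds trivially. Optional stopping gives
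$$y(C)/b\ \ge\ E\big[(\alpha-U/\tau)^+\mid C,w\big].$$
Unconditionally, $C_1,\dots,C_b$ are distributed as the initial segments of a uniform order of $\mathbb I$. Hence $\tau$ has the law of $\min(b,K-1)$. ∎

**Proof of Proposition 2.** Reversing the random order shows that the variable $K$ of the dual rule has the law of $I-K+1$. By (1), we may therefore assume $U>0$.

Assign the utilities, in decreasing order, to members $\pi_1,\dots,\pi_I$, where $\pi$ is a uniform permutation. Let $T(\pi)$ be the resulting cost. Fix a minimizer $w=w(\pi)$ in (2) with $w_{\pi_i}\le v_i$.

(i) Apply Lemma 1 to the set of members with positive utility. The left side is $\overline{\mathcal T}(\mathcal W,u)$. By (4), the right side is $E\,\mathcal T_K(u)$.

(ii) By homogeneity, assume $\max_i|u_i|=1$. Let $m$ be the largest integer with $P(K>m)\ge1/I$, so that $0\le m<I$. The cost $\mathcal T_\kappa$ is nondecreasing in $\kappa$ and at most $I$. Hence
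$$E\,\mathcal T_K\le E\,\mathcal T_{\min(K,m+1)}+1.\tag{5}$$
Put $b=\lceil I^{2/3}\rceil$.

**Case 1: $m<b$.** For $1\le l\le I/b$, apply Lemma 1 to $\{\pi_{(l-1)b+1},\dots,\pi_{lb}\}$ with $\alpha=v_{lb}$. Let $\tau=\min(b,K-1)$. Since $v$ is nonincreasing and bounded by one,
$$\overline{\mathcal T}\ \ge\ E\sum_l b\,(v_{lb}-U/\tau)^+\ \ge\ E\sum_{i>b}(v_i-U/\tau)^+\ \ge\ E\sum_{i=1}^I(v_i-U/\tau)^+-b.$$
By Proposition 1(iii), the last sum is at least $\mathcal T_{\tau+1}\ge\mathcal T_{\min(K,m+1)}$. With (5), the total error is at most $b+1\le3I^{2/3}\sqrt{\log I}$.

**Case 2: $m\ge b$.** By (5), it suffices to show that $\overline{\mathcal T}\ge\mathcal T_{m+1}-2I^{2/3}\sqrt{\log I}$. We may assume $\mathcal T_{m+1}>0$. Let $j$ attain the maximum in (3), put $C=\{\pi_1,\dots,\pi_j\}$, and draw a uniform $m$-subset $A$ of $C$. Consider three events.

- The coalition $A$ is losing. Since $A$ is uniform among all $m$-member coalitions, this has probability $P(K>m)\ge1/I$.
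- We have $w(A)\ge\frac mj w(C)-\sqrt{m\log I}$. By (F1), applied given $\pi$, this fails with probability at most $I^{-2}$.
- We have $T(\pi)\le\overline{\mathcal T}+\sqrt{I\log I}$. This also fails with probability at most $I^{-2}$.

To see the last bound, note that for fixed $U$ the expression (2) is nondecreasing and $1$-Lipschitz in each $u_i^+$. Exchanging two utilities raises one coordinate and lowers another, so it changes $T$ by at most one. Reveal $\pi_1,\pi_2,\dots$ in turn. Two possible values of the next entry give conditional laws related by a transposition, so the two conditional means of $T$ differ by at most one. Thus (F2) applies.

Since $2I^{-2}<1/I$, the three events occur together at some outcome. There,
$$\overline{\mathcal T}+\sqrt{I\log I}\ \ge\ T(\pi)\ \ge\ \sum_{i\le j}v_i-w(C)\ \ge\ \mathcal T_{m+1}-\frac jm\sqrt{m\log I}.$$
Both $\sqrt I$ and $j/\sqrt m$ are at most $I^{2/3}$, which completes the proof. ∎

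**Proof of Proposition 3.** By Proposition 2(i), it suffices to minimize over quotas. By (1) and (4), quota $m+1$ has expected cost $g(m)=\frac12[c(m)+c(I-1-m)]$, where
$$c(m)=\begin{cases}0,&0\le m\le D,\\ M(1-D/m),&D\le m\le M,\\ n,&m\ge M.\end{cases}$$
The function $g$ is symmetric about $m_0=(I-1)/2$, which corresponds to simple majority. The inequality $4n\le I+1$ says that $m_0\le D$. This gives (i).

Otherwise $D<m_0<M$. On $[0,D]$, the function $g(m)=\frac12c(I-1-m)$ is nonincreasing. On $[D,I-1-D]=[D,2n-1]$ it is concave, and it is strictly concave near $m_0$. So $m_0$ is its unique maximizer on that interval, and the endpoints minimize $g$ on $[0,I-1]$. The minimum is $\frac12c(2n-1)$. This gives (ii).

If $3n\ge I+1$, then $2n-1\ge M$. Hence $g=n/2$ on $[0,D]\cup[2n-1,I-1]$, and (iii) follows. ∎

**Proof of Proposition 4.** Put $m=\lceil\sqrt{IU}\,\rceil$, so that $m/I\to0$ and $U/m\to0$. Taking $j=I$ in (3) gives
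$$\mathcal T_\kappa(u)\ge U_R-IU/m\ge U_S-o(I)\qquad\text{for all }\kappa>m.\tag{6}$$
For large $I$, one of $\kappa$ and $I-\kappa+1$ exceeds $m$. So every quota has expected cost at least $U_S/2-o(I)$. By Proposition 2(ii), so does every rule. Unanimity costs at most $U_S$ at $u$, and it costs $\mathcal T_1(u)=0$ at $-u$.

Under a neutral rule, no two winning coalitions are disjoint. Drawing $\lfloor I/m\rfloor$ disjoint random coalitions of size $m$ shows that $P(K\le m)\le1/\lfloor I/m\rfloor\to0$. By (6) and Proposition 2(ii), $\overline{\mathcal T}(\mathcal W,u)\ge U_S-o(I)$. By (1) the cost at $-u$ is the same, and (2) gives the upper bound. ∎

For the remaining proofs, work in the equal-stakes environment with a neutral rule. By (1), we may assume that the majority $C$ favors the reform, so $U=D$. For any coalition $B$, define
$$Z(B)=\max\{w(B): w\in[0,1]^I,\ w(L)\le D\text{ for every losing }L\}.$$
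By (2), the cost is $M-Z(C)$. Therefore
$$D\le Z(C)\le M,\qquad\sigma(\mathcal W)=E\,Z(C)-D.$$
The function $Z$ is nondecreasing, and it is at most $D$ on losing coalitions. If $w$ attains $Z(B)$, then
$$Z(B)-Z(A)\le w(B\setminus A)\qquad\text{for every coalition }A.\tag{7}$$
In particular, removing one member lowers $Z$ by at most one, and $\Gamma Z\le Z$. This is the familiar self-bounding property of maxima of additive functions (see Vondrák 2010). We need two more lemmas.

**Lemma 2.** *Under $\mathcal A_{2m+1}$, if $X$ members of $C$ sit in the assembly, then*
$$Z(C)-D=\min\big\{n,\ \min(1,D/m)\,(X-m)^+\big\}.$$

*Proof.* If $X\le m$, then $C$ is losing and $Z(C)=D$. Let $X>m$. Any $m$ of these $X$ members, together with all members of $C$ outside the assembly, form a losing coalition.

If $m\ge D$, averaging these constraints gives $Z(C)\le XD/m$. Weight $D/m$ on each assembly member attains this value, which is at most $M$.

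If $m<D$, any one of the constraints gives $Z(C)\le D+X-m$. The value $\min(M,D+X-m)$ is attained by weight one on each assembly member and total weight $\min(D-m,M-X)$ on the rest of $C$. ∎

**Lemma 3.** *Let $D\to\infty$ along a sequence of nondecreasing set functions $Z$ on finite sets. Assume that removing one element lowers $Z$ by at most one, that $\Gamma Z\le Z$, and that $P(Z(B)\le D)\ge\frac12$ for a uniformly random subset $B$. Then for every $t>0$,*
$$\limsup P\big(Z(B)>D+t\sqrt{D/2}\big)\le P(G>t).$$

*Proof.* Let $\Phi$ be the normal distribution function. Put $J=\Phi'\circ\Phi^{-1}$, with $J(0)=J(1)=0$. Then $J''=-1/J$ on $(0,1)$.

**Step 1.** Fix $\eta\in(0,\frac12)$ and put $\gamma=(1+\eta)/2$. There is $\varepsilon>0$ such that
$$J\Big(\frac{a+b}2\Big)\le\frac12J(a)+\frac12\sqrt{J(b)^2+\gamma(b-a)^2}\tag{8}$$
whenever $\eta\le a\le b\le1-\eta$ and $\delta:=b-a\le\varepsilon$. Indeed, subtract $\frac12[J(a)+J(b)]$ from both sides. Uniformly on this range, the left side becomes $\delta^2/(8J(b))+O(\delta^3)$ and the right side becomes $\gamma\delta^2/(4J(b))+O(\delta^4)$. Since $\gamma>\frac12$, (8) follows.

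We claim that every nondecreasing set function $f$ with values in $[\eta,1-\eta]$ and increments at most $\varepsilon$ satisfies
$$J(Ef)\le E\sqrt{J(f)^2+\gamma\,\Gamma f}.\tag{9}$$
Use induction on the ground set, the empty case being trivial. Fix an element $i$. On subsets of the other elements, put $f_0(B)=f(B)$ and $f_1(B)=f(B\cup i)$. The right side of (9) equals
$$\tfrac12E\sqrt{J(f_0)^2+\gamma\Gamma f_0}+\tfrac12E\sqrt{J(f_1)^2+\gamma\Gamma f_1+\gamma(f_1-f_0)^2}.$$
By convexity of the Euclidean norm and the induction hypothesis, this is at least the right side of (8) with $a=Ef_0$ and $b=Ef_1$. As $0\le b-a\le\varepsilon$, the claim follows.

**Step 2.** Put $\ell=\sqrt{D/2}$ and $V=(Z(B)-D)^+/\ell$. Pass to any subsequence along which $V$ converges in law on $[0,\infty]$, with limit $V_\infty$. Let $H(t)=P(V_\infty>t)$. Then $H(0)\le\frac12$.

Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ for large arguments. Put $f=\eta+(1-2\eta)\psi(V)$. Its increments satisfy
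$$0\le f(B)-f(B\setminus i)\le\Big(\psi'(V)+\frac{\|\psi''\|_\infty}{\ell}\Big)\frac{Z(B)-Z(B\setminus i)}{\ell},$$
and they vanish unless $Z(B)=D+O(\ell)$. So (9) applies for large $D$. Moreover, $\Gamma Z\le Z$ gives $\sqrt{\Gamma f}\le\sqrt2\,\psi'(V)+o(1)$ uniformly. Bound the square root in (9) by $J(f)+\sqrt{\gamma\Gamma f}$, let $D\to\infty$, and then let $\eta\to0$. We obtain
$$J\big(E\psi(V_\infty)\big)\le E\,J\big(\psi(V_\infty)\big)+E\,\psi'(V_\infty).\tag{10}$$

**Step 3.** Let $\rho$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $t\ge0$ and $h>0$, put $H_h(t)=E\rho((V_\infty-t)/h)$. Since $J\le1$, inequality (10) gives
$$J(H_h(t))\le P(t<V_\infty<t+h)-H_h'(t).$$
Integrate over $[t_1,t_2]$ and let $h\to0$. The result is $\int_{t_1}^{t_2}J(H)\le H(t_1)-H(t_2)$, so $H'\le-J(H)$ almost everywhere.

On the interval where $H>0$, the function $\Phi^{-1}(H)$ is therefore nonincreasing, with derivative at most $-1$ almost everywhere. As $H(0)\le\frac12$, it follows that $H(t)\le\Phi(-t)$ for all $t\ge0$. By continuity of $\Phi$, also $P(V_\infty\ge t)\le\Phi(-t)$ for $t>0$. This holds for every subsequential limit, which proves the lemma. ∎

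**Proof of Proposition 5.** Let $C_q$ be the first $q$ members in a uniform order, and take $C=C_M$. Let $N$ be an independent binomial variable with parameters $I$ and $\frac12$. Then $B=C_N$ is a uniformly random subset. By neutrality it loses with probability $\frac12$, so $P(Z(B)\le D)\ge\frac12$. Let $w$, chosen as a function of $C$, attain $Z(C)$.

**Step 1: part (i).** Put $\mu=EZ(B)$. By (F3), $\operatorname{Var}Z(B)\le\mu/2$. A mean exceeds a median by at most one standard deviation, so $\mu-D\le\sqrt{\mu/2}$. Since $D\ge1$, it follows that
$$\mu\le D+\sqrt D,\qquad E\big[\big((Z(B)-D)^+\big)^2\big]\le4D.\tag{11}$$
Next, $E[Z(B)\mid C,N]\ge E[w(B\cap C)\mid C,N]=Z(C)\min(N,M)/M$. We have $E\min(N,M)\ge I/2-\sqrt I/4$ and $M=(I+D)/2$. Hence
$$EZ(C)\le(D+\sqrt D)\Big(1+\frac DI\Big)\Big(1+\frac1{\sqrt I}\Big)\le D+\frac{D^2}I+6\sqrt D.$$
The referendum's saving follows from Lemma 2 with $X=M$ and $m=(I-1)/2$.

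**Step 2: the assembly.** Put $\ell=\sqrt{D/2}$. To prove (ii), we may pass to a subsequence along which $D^2/(I\ell)\to\beta\in[0,\infty]$. By Lemma 2, $\sigma(\mathcal A_{2D+1})=E(X-D)^+$, where $X$ is hypergeometric and
$$EX-D=\frac{D^2}I+\frac12+\frac D{2I}.$$
If $\beta=\infty$, this and part (i) show that all three quantities in (ii) are asymptotic to $D^2/I$.

From now on let $\beta<\infty$. Then $D/I\to0$ and $\operatorname{Var}X\sim\ell^2$. By (F4) and boundedness of second moments,
$$\sigma(\mathcal A_{2D+1})/\ell\to E(\beta+G)^+.$$
Take any sequence of neutral rules and put $Y=(Z(C)-D)/\ell\ge0$. By part (i), $EY=O(1)$. It remains to show that $\limsup EY\le E(\beta+G)^+$.

**Step 3: removing a small part of the majority.** Let $q$ be a random index independent of the order, and put $\theta=(1-q/M)^+$. Given $C$ and $q$, the variable $w(C\setminus C_q)$ has mean $\theta Z(C)$. By (F1), its variance is at most $\theta Z(C)$. If $E\theta\to0$, then
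$$E\big|w(C\setminus C_q)-\theta D\big|\le\sqrt{E\theta\cdot EZ(C)}+\ell\,E\theta\cdot EY=o(\ell).$$
By (7), therefore,
$$Y\le\frac{(Z(C_q)-D)^+}{\ell}+\frac{\theta D}{\ell}+\zeta,\qquad\text{where }E|\zeta|\to0.\tag{12}$$

**Step 4: the part of $Y$ above $2\beta$.** Take $q=N$. Since $M-I/2=D/2$,
$$E\Big|\theta-\frac D{2M}\Big|\le\frac{E|N-I/2|}{M}\le\frac1{\sqrt I}.$$
So $E\theta\to0$, and $\theta D/\ell\to\beta$ in $L^1$. By (11), the variable $V=(Z(B)-D)^+/\ell$ satisfies $P(V>t)\le8/t^2$. Thus (12), Lemma 3 and the reverse Fatou lemma give
$$\limsup E(Y-2\beta)^+\le\limsup E(V-\beta)^+\le E(G-\beta)^+.\tag{13}$$

**Step 5: the part of $Y$ below $2\beta$.** We claim that
$$\limsup E\min(Y,2\beta)\le\beta.\tag{14}$$
This is trivial if $\beta=0$. Otherwise take $q$ uniform on $\{n,\dots,M\}$, so that $\theta\le D/M\to0$. Since $q$ and $I-q$ have the same law, so do $C_q$ and its complement. By neutrality, $C_q$ loses with probability $\frac12$. On that event the first term on the right of (12) vanishes. Writing $\xi=\theta D/\ell$, we get, for each $\delta>0$,
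$$P(\xi<Y-\delta)\le\tfrac12+o(1).$$
The variable $\xi$ is independent of $Y$, and it is uniform on $D+1$ equally spaced points from $0$ to $D^2/(M\ell)$. Its distribution function converges uniformly to that of the uniform law on $[0,2\beta]$. So the left side equals $E\min((Y-\delta)^+,2\beta)/(2\beta)+o(1)$. Letting $\delta\to0$ proves (14).

Adding (13) and (14), and using the symmetry of $G$, we conclude that
$$\limsup EY\le\beta+E(G-\beta)^+=E(\beta+G)^+.\qquad∎$$

**Proof of Proposition 6.** Given $D=|U|$, we are in the equal-stakes environment. The variable $D/\sqrt I$ converges in law to $|G|$ and has bounded fourth moment. By Proposition 5(i), the conditional savings divided by $I^{1/4}$ are uniformly integrable. It therefore suffices to find their limits along sequences with $D/\sqrt I\to z\in(0,\infty)$.

By Proposition 5(ii), the largest neutral saving divided by $I^{1/4}$ tends to $\sqrt{z/2}\,EG^+=\sqrt z/(2\sqrt\pi)$.

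For an assembly of size $k=2m+1\sim2\sqrt I$, we have $D/m\to z$, $EX=m+O(1)$ and $\operatorname{Var}X\sim\sqrt I/2$. Also $n>k$ eventually. By Lemma 2 and (F4), its saving divided by $I^{1/4}$ tends to $\min(1,z)/(2\sqrt\pi)$. Averaging over $z$ gives the two asymptotic claims.

Finally, for any $k=2m+1$, (F1) gives
$$E\big[(X-m)^+\mid D\big]\le\frac{kD}{2I}+\frac12+\frac{\sqrt k}2\le\frac{kD}{2I}+\sqrt k.$$
Use Lemma 2 together with $ED^2=I$. Bounding $\min(1,D/m)$ by one gives $\bar\sigma(\mathcal A_k)\le2\sqrt k$, which also settles the case $k=1$. For $k\ge3$, bounding it by $3D/k$ gives $\bar\sigma(\mathcal A_k)\le\frac32+3\sqrt{I/k}\le5\sqrt{I/k}$. ∎

## References

Aghion, P. and P. Bolton (2003). Incomplete social contracts. *Journal of the European Economic Association* 1, 38–67.

Auriol, E. and R. J. Gary-Bobo (2012). On the optimal number of representatives. *Public Choice* 153, 419–445.

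Bobkov, S. G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability* 25, 206–214.

Bobkov, S. G. and F. Götze (1999). Discrete isoperimetric and Poincaré-type inequalities. *Probability Theory and Related Fields* 114, 245–277.

Buchanan, J. M. and G. Tullock (1962). *The Calculus of Consent*. University of Michigan Press.

Durcik, P., P. Ivanisvili and J. Roos (2024). Sharp isoperimetric inequalities on the Hamming cube near the critical exponent. arXiv:2407.12674.

Groseclose, T. and J. M. Snyder (1996). Buying supermajorities. *American Political Science Review* 90, 303–315.

Harstad, B. (2005). Majority rules and incentives. *Quarterly Journal of Economics* 120, 1535–1568.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

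Jackson, M. O. and S. Wilkie (2005). Endogenous games and mechanisms: side payments among players. *Review of Economic Studies* 72, 543–566.

Kavner, J. (2026). Stabilizing welfare-maximizing decisions via endogenous transfers. arXiv:2601.15563.

Lazrak, A. and J. Zhang (2023). Unlocking democratic efficiency: how coordinated outcome-contingent promises shape decisions. arXiv:2304.08008, revised version.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Parisi, F. (2003). Political Coase theorem. *Public Choice* 115, 1–36.

Rae, D. W. (1969). Decision-rules and individual values in constitutional choice. *American Political Science Review* 63, 40–56.

Samaniego, F. J. (1985). On closure of the IFR class under formation of coherent systems. *IEEE Transactions on Reliability* 34, 69–72.

Serfling, R. J. (1974). Probability inequalities for the sum in sampling without replacement. *Annals of Statistics* 2, 39–48.

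Shapley, L. S. and M. Shubik (1954). A method for evaluating the distribution of power in a committee system. *American Political Science Review* 48, 787–792.

Taylor, M. (1969). Proof of a theorem on majority rule. *Behavioral Science* 14, 228–231.

Vondrák, J. (2010). A note on concentration of submodular functions. arXiv:1005.2791.
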